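\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\GD}{GD}
\DeclareMathOperator{\KKT}{KKT}

\title{Short Convergence Proofs for Newton-Based Bilevel Methods\\ Beyond Lower-Level Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel problems with several lower-level solutions fall outside the classical hypergradient theory. Dong, Yang, Yao, and Zhang recently proved complexity bounds for two algorithms designed for such problems, Newton-based GALET and Newton-based BAMM. We give short, self-contained proofs of both theorems. The main step is a Taylor expansion of the Lagrangian with the multiplier frozen at the value computed by the algorithm. It replaces pseudoinverse perturbation bounds, hypergradient estimates, and weighted Lyapunov functions. The proofs also give more than the original statements. For Newton-based GALET, a larger step size reduces the gradient complexity from $O(\kappa^4/\epsilon)$ to $O(\kappa^3/\epsilon)$. For Newton-based BAMM, three boundedness cases merge into one, and bounded multipliers suffice for $O(\epsilon^{-2})$ gradient complexity.
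\end{abstract}

\noindent\textbf{Keywords:} bilevel optimization, inexact Newton methods, Lagrangian, spectral gap, oracle complexity

\section{Introduction}

In bilevel optimization, the feasible points of one problem are the minimizers of another. This paper concerns the optimistic formulation
\begin{equation}\label{eq:bo}
\min_{x\in\mathbb R^m,\ y\in Y^*(x)} f(x,y),
\qquad Y^*(x):=\arg\min_{y\in\mathbb R^n} g(x,y),
\end{equation}
with upper-level (UL) objective $f$ and lower-level (LL) objective $g$.

For a strongly convex LL objective, the standard analysis differentiates $f(x,y^*(x))$ through the implicit function theorem. One proves that the resulting hypergradient is Lipschitz and then bounds its distance from the computed direction \citep{ghadimi}. Along this route, \citet{nbo} obtain $O(\kappa^3/\epsilon)$ gradient complexity for NBO, a method that tracks $y^*(x)$ by inexact Newton steps. Here $\kappa$ is a condition number and $\epsilon$ is the target accuracy.

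Two settings with nonunique LL solutions are relevant here. \citet{galet} analyze GALET when the nonzero singular values of the LL Hessian stay away from zero. Their potential is the Lagrangian at a multiplier defined by a pseudoinverse. \citet{bamm} analyze sl-BAMM, which regularizes a convex LL objective by a vanishing multiple of a strongly convex UL objective.

\citet{source} introduce Newton-based versions of both methods and prove improved bounds in their Theorems~3.1 and~3.2. To our knowledge, theirs are the only proofs of these results. The first combines a constant-rank lemma of \citet{hn}, a pseudoinverse perturbation bound \citep{stewart}, and a Lyapunov function whose lower boundedness needs its own argument. The second imports sensitivity and descent estimates from \citet{bamm}, and treats three cases with different time-varying Lyapunov weights.

\subsection{Motivation and Contributions}

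Much of the work in both proofs goes into following an exact multiplier as the iterates move. Neither the algorithms nor their stationarity measures involve that multiplier. We therefore ask:
\begin{center}
\textit{Can convergence be proved using only the multipliers that the algorithms compute?}
\end{center}
The answer is yes, with the following consequences.
\begin{enumerate}[label=(\roman*)]
\item We prove Theorem~3.1 of \citet{source} in full from elementary calculus and convexity. The proof permits step sizes of order $\kappa^{-3}$ as well as $\kappa^{-4}$, which saves a factor $\kappa$ in both oracle bounds.
\item We prove the three cases of their Theorem~3.2 by one argument, using the same descent inequality. Of the boundedness hypotheses on the iterates, it needs only the one shared by all three cases.
\end{enumerate}

Several ingredients are known. The Newton contraction in Lemma~\ref{lem:newton} and the induction that keeps the iterates in its region of validity come from \citet{nbo,source}. The conclusion of Lemma~\ref{lem:structure} is contained in the proof of Lemma~1 of \citet{source}. Our proof of it is related to the argument of \citet{hesse} for convex polynomials, which also uses a simplex of gradients; we replace their use of Sard's theorem by the classical device of touching a graph from below. Bounding tracking errors separately from the objective is also an established technique \citep{dizon,zhou}. Finally, comparing feasible points through a Lagrangian with a fixed multiplier is familiar from second-order optimality conditions \citep[Chapter~12]{nw}. Our observation is that this comparison, made with the computed multiplier, can replace the multiplier sensitivity analysis. Every lemma used below is proved here.

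\subsection{Notation}

Subscripts $1$ and $2$ indicate derivatives in $x$ and $y$, so $\nabla_{12}^2g$ is an $m\times n$ matrix. We write $z=(x,y)$ and $z^k=(x^k,y^k)$. Vectors carry the Euclidean norm and matrices the spectral norm, so Lipschitz assumptions in the Frobenius norm imply ours. All Lipschitz constants are positive. A sum without limits runs over $k=0,\dots,K-1$. JVP stands for Jacobian-vector product.

\subsection{Organization}

Section~\ref{sec:methods} explains the main idea and recalls the algorithms. Section~\ref{sec:analysis} states the theorems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains all proofs.

\section{Newton-Based Methods and Their Lagrangians}\label{sec:methods}

\subsection{From Exact to Frozen Multipliers}

For any fixed vector $u$, the Lagrangian $\ell:=f-\langle u,\nabla_2g\rangle$ has two properties:
\begin{description}
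\item[(i) Values.] It equals $f$ at every feasible point of \eqref{eq:bo}.
\item[(ii) Gradient.] Its partial gradients, $\nabla_1f-\nabla_{12}^2g\,u$ and $\nabla_2f-\nabla_{22}^2g\,u$, are the UL direction and the residual of the multiplier system.
\end{description}
We can therefore compare $f$ at two consecutive feasible points by expanding $\ell$ around the current iterate. By (i), a different $u$ may be used at each iteration at no cost.

Both algorithms treat a linear system $H\xi=b$ by $T$ steps of $\xi\leftarrow\xi-\gamma(H\xi-b)$, starting from zero. Denote the output by $\GD(H,b;\gamma,T)$. If $0\prec\mu I\preceq H\preceq\gamma^{-1}I$, summing a geometric series gives
\begin{equation}\label{eq:gd}
\GD(H,b;\gamma,T)=H^{-1}(I-Q)b,
\qquad 0\preceq Q:=(I-\gamma H)^T\preceq(1-\mu\gamma)^TI,
\end{equation}
where the superscript $T$ is a power.

\subsection{Newton-Based GALET}

In this setting the LL minimum is attained for every $x$, as in \citet{source}.

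\begin{assumption}\label{asp:gap}
For some $\mu>0$ and all $(x,y)$, each eigenvalue of $\nabla_{22}^2g(x,y)$ is zero or has absolute value at least $\mu$.
\end{assumption}

This condition forces strong convexity along one fixed subspace and constancy along its orthogonal complement.

\begin{lemma}\label{lem:structure}
Let $g$ be twice continuously differentiable and satisfy Assumption~\ref{asp:gap}, and let $\nabla_2g(\cdot,y)$ be $L_{g,1}$-Lipschitz for every $y$. Then there is an orthogonal projector $P$ such that
\[
g(x,y)=g(x,Py)\quad\text{and}\quad\nabla_{22}^2g(x,y)\succeq\mu P\qquad\text{for all }(x,y).
\]
\end{lemma}

\paragraph{Algorithm}
With $H_k:=\nabla_{22}^2g(z^k)$, Newton-based GALET \citep[Algorithm~2]{source} performs
\begin{align*}
y^{k+1}&=y^k-\GD(H_k,\nabla_2g(z^k);\gamma_k,T_1),\\
u^{k+1}&=\GD(H_k,\nabla_2f(z^k);\eta_k,T_2),\\
x^{k+1}&=x^k-\alpha d^k,\qquad d^k:=\nabla_1f(z^k)-\nabla_{12}^2g(z^k)u^{k+1}.
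\end{align*}

\subsection{Newton-Based BAMM}

\begin{assumption}\label{asp:convex}
For every $x$, $g(x,\cdot)$ is convex and $f(x,\cdot)$ is $\mu_f$-strongly convex.
\end{assumption}

Given a decreasing sequence $\sigma_k\in(0,1)$, put $\psi_k:=\sigma_kf+(1-\sigma_k)g$. The function $\psi_k(x,\cdot)$ is $\mu_f\sigma_k$-strongly convex, and we call its minimizer $y_{\sigma_k}^*(x)$.

\paragraph{Algorithm}
With $H_k:=\nabla_{22}^2\psi_k(z^k)$, Newton-based BAMM \citep[Algorithm~3]{source} performs
\begin{align*}
y^{k+1}&=y^k-\GD(H_k,\nabla_2\psi_k(z^k);\gamma_k,T_k),\\
u^{k+1}&=u^k+\GD(H_k,\nabla_2f(z^k)-H_ku^k;\gamma_k,T_k),\\
x^{k+1}&=x^k-\alpha_kd^k,\qquad d^k:=\nabla_1f(z^k)-\nabla_{12}^2\psi_k(z^k)u^k.
\end{align*}

\section{Convergence Analysis}\label{sec:analysis}

The regularity assumptions, initialization conditions, and stationarity measures in this section are those of \citet{source}.

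\subsection{Convergence Analysis of Newton-Based GALET}

\begin{assumption}\label{asp:smooth1}
\begin{enumerate}[label=(\alph*)]
\item The maps $\nabla f$, $\nabla g$, and $\nabla^2g$ are Lipschitz with constants $L_{f,1}$, $L_{g,1}$, and $L_{g,2}$.
\item The bounds $\|\nabla_1f\|\le C_{f,0}$ and $\|\nabla_2f\|\le L_{f,0}$ hold everywhere.
\end{enumerate}
\end{assumption}

\begin{definition}[\citealp{galet}]
Call $z=(x,y)$ $\epsilon$-stationary if, for some $u$, none of the following exceeds $\epsilon$:
\begin{align*}
\mathcal R_x(z,u)&:=\|\nabla_1f(z)-\nabla_{12}^2g(z)u\|^2,\\
\mathcal R_u(z,u)&:=\|\nabla_{22}^2g(z)(\nabla_2f(z)-\nabla_{22}^2g(z)u)\|^2,\\
\mathcal R_y(z)&:=g(z)-\min g(x,\cdot).
\end{align*}
\end{definition}

Decreasing $\mu$ if necessary, take $\mu\le\min\{1,L_{g,1}\}$. Put $L:=\max\{L_{f,1},L_{g,1},L_{g,2}\}$, $\kappa:=L/\mu\ge1$, and $B:=1+C_{f,0}+L_{f,0}$.

\begin{theorem}\label{thm:galet}
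Let Assumptions~\ref{asp:gap} and~\ref{asp:smooth1} hold, and let the infimum $f^*$ of \eqref{eq:bo} be finite. Run Newton-based GALET for $K\ge1$ iterations with $0<\gamma_k,\eta_k\le1/L_{g,1}$ and
\begin{equation}\label{eq:parameters}
(1-\mu\gamma_k)^{T_1}\le\frac14,\qquad
(1-\mu\eta_k)^{2T_2}\le\frac1{\kappa^2K},\qquad
0<\alpha\le\frac1{20B\kappa^3},
\end{equation}
from a point with $\|\nabla_2g(z^0)\|\le\min\{\mu^2/(2L_{g,2}),\mu^2/L\}$. Then, with $\Delta:=f(z^0)-f^*+6B$,
\begin{equation}\label{eq:main}
\sum\mathcal R_x(z^k,u^{k+1})\le\frac{2\Delta}{\alpha},\qquad
\sum\mathcal R_u(z^k,u^{k+1})\le L_{f,0}^2,\qquad
\sum\mathcal R_y(z^k)\le\frac1{\kappa^2}+4\Delta\kappa^2\alpha.
\end{equation}
In particular, take $\gamma_k,\eta_k=\Theta(1/L_{g,1})$, take $T_1=\Theta(\kappa)$ and $T_2=\Theta(\kappa\log(\kappa K))$ with large enough constants, and fix $0<c_\alpha\le1/(20B)$.
\begin{enumerate}[label=(\alph*)]
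\item For $\alpha=c_\alpha\kappa^{-4}$, the averages of $\mathcal R_x$, $\mathcal R_u$, and $\mathcal R_y$ are $O(\kappa^4/K)$, $O(1/K)$, and $O(1/(\kappa^2K))$. An $\epsilon$-stationary point costs $O(\kappa^4/\epsilon)$ iterations and gradient/JVP computations, and $O(\kappa^5\epsilon^{-1}\log(\kappa/\epsilon))$ Hessian-vector products.
\item For $\alpha=c_\alpha\kappa^{-3}$, the averages are $O(\kappa^3/K)$, $O(1/K)$, and $O(1/(\kappa K))$. The two costs become $O(\kappa^3/\epsilon)$ and $O(\kappa^4\epsilon^{-1}\log(\kappa/\epsilon))$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part~(a) is Theorem~3.1 of \citet{source}. The gradient complexity in part~(b) has the same order as that of NBO under LL strong convexity \citep{nbo}.
\end{remark}

\subsection{Convergence Analysis of Newton-Based BAMM}

\begin{assumption}\label{asp:smooth2}
\begin{enumerate}[label=(\alph*)]
\item The maps $\nabla f$, $\nabla^2f$, $\nabla g$, and $\nabla^2g$ are Lipschitz with constants $L_{f,1}$, $L_{f,2}$, $L_{g,1}$, and $L_{g,2}$.
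\item The bounds $f\ge f_0$ and $\|\nabla_1f\|\le C_{f,0}$ hold everywhere.
\end{enumerate}
\end{assumption}

The numbers $L_{\psi,i}:=L_{g,i}+\sigma_0L_{f,i}$, $i=1,2$, are Lipschitz constants for $\nabla\psi_k$ and $\nabla^2\psi_k$. Here $\epsilon$-stationarity means $\KKT(z,u)\le\epsilon$, where
\[
\KKT(z,u):=\|\nabla_1f(z)-\nabla_{12}^2g(z)u\|^2+\|\nabla_2f(z)-\nabla_{22}^2g(z)u\|^2+\|\nabla_2g(z)\|^2.
\]

\begin{theorem}\label{thm:bamm}
Let Assumptions~\ref{asp:convex} and~\ref{asp:smooth2} hold, and fix $\bar\sigma,\bar\alpha>0$ and $0<2p\le q<1$. Run Newton-based BAMM with
\[
\sigma_k=\frac{\bar\sigma}{(k+k_0)^p},\qquad
\alpha_k=\frac{\bar\alpha}{(k+k_0)^q},\qquad
0<\gamma_k\le\frac1{L_{\psi,1}},\qquad
(1-\mu_f\sigma_k\gamma_k)^{T_k}\le\frac14,
\]
from a point with $\|y^0-y_{\sigma_0}^*(x^0)\|\le\mu_f\sigma_0/(2L_{\psi,2})$. Suppose that $\|u^k\|\le U$ for all $k$, that $k_0$ is sufficiently large, and, if $q=2p$, that $\bar\alpha$ is sufficiently small. These thresholds depend only on $U$, the problem constants, and the fixed parameters. Then
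\begin{equation}\label{eq:bamm-rate}
\min_{0\le k<K}\KKT(z^k,u^k)=O\bigl(K^{-(1-q)}+K^{-2p}\bigr).
\end{equation}
If also $2p+q\le1$ and $T_k=\Theta(1/\sigma_k)$, an $\epsilon$-stationary iterate costs $O(\epsilon^{-1/(2p)})$ gradient/JVP computations and $O(\epsilon^{-(1+p)/(2p)})$ Hessian-vector products.
\end{theorem}

\begin{remark}\label{rem:cases}
This contains Theorem~3.2 of \citet{source}. Each of their Cases~1, 2, and~3 assumes that $\{u^k\}$ is bounded, together with one further boundedness condition. With $j=2,1,0$, respectively, they choose
\[
0<\tau<\frac13,\qquad 0<p<\frac{1-3\tau}{2+2j},\qquad q=(2+j)p+2\tau,
\]
and obtain the rate $O(K^{-(1-(2+2j)p-3\tau)}+K^{-2p})$. Since $2p<q<(2+2j)p+3\tau<1$, this follows from \eqref{eq:bamm-rate} for every $\bar\alpha>0$. Taking $p=(1-3\tau)/(4+2j)$ gives their oracle exponents $(2+j)/(1-3\tau)$ and $(5+2j-3\tau)/(2-6\tau)$.
\end{remark}

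Table~\ref{tab:comparison} compares the bounds. Its last row uses $p=1/4$ and $q=1/2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Newton-based & Analysis & Gradient/JVP & Hessian-vector products\\
\midrule
GALET & \citet{source} & $O(\kappa^4/\epsilon)$ & $O(\kappa^5\epsilon^{-1}\log(\kappa/\epsilon))$\\
 & Theorem~\ref{thm:galet}(b) & $O(\kappa^3/\epsilon)$ & $O(\kappa^4\epsilon^{-1}\log(\kappa/\epsilon))$\\
\midrule
BAMM & \citet{source}, $j=2,1,0$ & $O(\epsilon^{-(2+j)/(1-3\tau)})$ & $O(\epsilon^{-(5+2j-3\tau)/(2-6\tau)})$\\
 & Theorem~\ref{thm:bamm} & $O(\epsilon^{-2})$ & $O(\epsilon^{-5/2})$\\
\bottomrule
\end{tabular}
\caption{Oracle complexity of the same algorithms under the two analyses.}
\label{tab:comparison}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}

Both theorems follow from a Newton contraction and one descent inequality. The latter uses only the size and the residual of the computed multiplier, so it may also be useful for other linear solvers. We do not know whether the improved bounds are tight for these algorithms.

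\appendix

\section{Proofs of Main Results and Auxiliary Lemmas}\label{app:proofs}

We use three elementary facts. First, if a scalar or vector function has an $M$-Lipschitz derivative, its first-order Taylor remainder over a step $v$ has norm at most $M\|v\|^2/2$. Second, a $\mu$-strongly convex function $h$ with minimizer $y^*$ satisfies
\begin{equation}\label{eq:sc}
\|y-y^*\|\le\|\nabla h(y)\|/\mu,\qquad h(y)-h(y^*)\le\|\nabla h(y)\|^2/(2\mu).
\end{equation}
Third, for nonnegative sequences,
\begin{equation}\label{eq:sum}
a_{k+1}\le\tfrac12a_k+b_k\ \text{ for all }k
\quad\Longrightarrow\quad
\sum a_k^2\le2a_0^2+4\sum b_k^2,
\end{equation}
as one sees by summing $a_{k+1}^2\le\frac12a_k^2+2b_k^2$.

\subsection{Convergence Analysis of Newton-Based GALET}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Fix $x$, and let $y_0$ minimize $h:=g(x,\cdot)$. The smallest eigenvalue of $\nabla^2h$ is continuous, is nonnegative at $y_0$, and never lies in $(-\mu,0)$. Hence $h$ is convex.

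Let $S_x$ be the span of all gradients of $h$, with orthogonal projector $P_x$. Then $h(y)=h(P_xy)$, so $\nabla^2h=P_x(\nabla^2h)P_x$. We claim that $\nabla^2h\succeq\mu P_x$, and may assume $S_x\ne\{0\}$. Choose $y_1,\dots,y_r$ whose gradients form a basis of $S_x$. Together with $\nabla h(y_0)=0$, these gradients are the vertices of a simplex in $S_x$. It contains a ball of $S_x$, say with center $b$ and radius $2\theta>0$. The tangent inequalities at $y_0,\dots,y_r$ give a constant $C$ such that
\[
h(y)-\langle b,y\rangle\ge\max_{0\le i\le r}\langle\nabla h(y_i)-b,y\rangle-C\ge2\theta\|y\|-C\qquad(y\in S_x).
\]
Thus $h(y)-\langle b,y\rangle-\theta\sqrt{1+\|y\|^2}$ attains its minimum on $S_x$. The square root has a positive definite Hessian, so $\nabla^2h$ is positive definite on $S_x$ at that point. The smallest eigenvalue of $\nabla^2h$ on $S_x$ is continuous and never lies in $(0,\mu)$. It is therefore at least $\mu$ everywhere, which proves the claim.

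Finally, take any $x'$ and any $d\perp S_{x'}$. Since $\langle\nabla_2g(x',td),d\rangle=0$, the function $t\mapsto\langle\nabla_2g(x,td),d\rangle$ is bounded in absolute value by $L_{g,1}\|x-x'\|\|d\|$. Its derivative is at least $\mu\|P_xd\|^2$, so $P_xd=0$. Thus $S_x\subseteq S_{x'}$, and by symmetry $P_x$ does not depend on $x$.
\end{proof}

The next lemma allows two error measures, one for each theorem.

\begin{lemma}\label{lem:newton}
Let $h$ have an $L_2$-Lipschitz Hessian with $0\prec\mu I\preceq\nabla^2h\preceq\gamma^{-1}I$, and let $y^*$ be its minimizer. Let $e(y)$ denote either $\|\nabla h(y)\|/\mu$ or $\|y-y^*\|$. If $(1-\mu\gamma)^T\le1/4$ and $e(y)\le\mu/(2L_2)$, then $v:=\GD(\nabla^2h(y),\nabla h(y);\gamma,T)$ satisfies $e(y-v)\le e(y)/2$.
\end{lemma}

\begin{proof}
Write $H=\nabla^2h(y)$. By \eqref{eq:gd}, $\|v\|\le\|\nabla h(y)\|/\mu$ and
\begin{align*}
\nabla h(y-v)&=Q\nabla h(y)+\bigl[\nabla h(y-v)-\nabla h(y)+Hv\bigr],\\
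y-v-y^*&=Q(y-y^*)+H^{-1}(I-Q)\bigl[\nabla h(y^*)-\nabla h(y)+H(y-y^*)\bigr].
\end{align*}
The brackets are Taylor remainders. For either measure, the corresponding identity gives $e(y-v)\le e(y)/4+L_2e(y)^2/(2\mu)\le e(y)/2$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\ell$ have an $M$-Lipschitz gradient, let $(d,r):=\nabla\ell(x,y)$, and let $\alpha>0$. If $\|w-y\|\le e$ and $\max\{\alpha\|d\|,\|w'-w\|\}\le s$, then
\[
\ell(x-\alpha d,w')-\ell(x,w)\le-\alpha\|d\|^2+2M(e^2+s^2)+\frac{\|r\|^2}{2M}.
\]
\end{lemma}

\begin{proof}
Expand both values around $(x,y)$. The linear terms contribute $-\alpha\|d\|^2+\langle r,w'-w\rangle$, and $\langle r,w'-w\rangle\le\|r\|^2/(2M)+Ms^2/2$. The two remainders total at most $\frac M2\bigl(s^2+(e+s)^2+e^2\bigr)\le\frac{3M}2(e^2+s^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:galet}]
\emph{Reduction.} Lemma~\ref{lem:structure} gives $\nabla_2g=P\nabla_2g$, $H_k=PH_k=H_kP$, and $\nabla_{12}^2g=(\nabla_{12}^2g)P$. Since $\GD$ applies a polynomial in $H_k$, every $y^k$ lies in $y^0+\operatorname{Range}P$. Restrict the LL variable to this affine space. This replaces $\nabla_2f$ by $P\nabla_2f$ and $u^{k+1}$ by $Pu^{k+1}$, and leaves $z^k$, $d^k$, and the three residuals unchanged. Assumption~\ref{asp:smooth1} is preserved, and the restricted LL minimizer belongs to $Y^*(x)$. We may therefore assume that $g(x,\cdot)$ is $\mu$-strongly convex, with $f\ge f^*$ at feasible points.

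\emph{Tracking.} Let $y_k^*$ minimize $g(x^k,\cdot)$, and put
\[
e_k:=\|\nabla_2g(z^k)\|/\mu,\qquad s_k:=\kappa\alpha\|d^k\|,\qquad r^k:=\nabla_2f(z^k)-H_ku^{k+1}.
\]
By \eqref{eq:sc}, $\|y^k-y_k^*\|\le e_k$ and $\|y_{k+1}^*-y_k^*\|\le\|\nabla_2g(x^{k+1},y_k^*)\|/\mu\le s_k$. By \eqref{eq:gd} and \eqref{eq:parameters},
\begin{equation}\label{eq:u}
\|u^{k+1}\|\le L_{f,0}/\mu,\qquad\sum\|r^k\|^2\le L_{f,0}^2/\kappa^2.
\end{equation}
Hence $\|d^k\|\le B\kappa$ and $s_k\le1/(20\kappa)\le\rho/2$, where $\rho:=\mu/(2L_{g,2})$. The initialization says $e_0\le\min\{\rho,1/\kappa\}$. Lemma~\ref{lem:newton} and the Lipschitz continuity of $\nabla_2g$ now give, by induction, $e_{k+1}\le e_k/2+s_k\le\rho$. Writing $A:=\alpha\sum\|d^k\|^2$ and using \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:e}
\sum s_k^2=\kappa^2\alpha A,\qquad\sum e_k^2\le2\kappa^{-2}+4\kappa^2\alpha A.
\end{equation}

\emph{Descent.} Let $\Phi_k:=f(x^k,y_k^*)$ and $\ell:=f-\langle u^{k+1},\nabla_2g\rangle$. Then $\ell(x^i,y_i^*)=\Phi_i$ for every $i$, and $\nabla\ell(z^k)=(d^k,r^k)$. Moreover, $\nabla\ell$ is Lipschitz with constant $L+LL_{f,0}/\mu\le B\kappa$, since $\mu\le1$. Lemma~\ref{lem:descent} yields
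\[
\Phi_{k+1}-\Phi_k\le-\alpha\|d^k\|^2+2B\kappa(e_k^2+s_k^2)+\frac{\|r^k\|^2}{2B\kappa}.
\]
Sum over $k$, and use \eqref{eq:u}, \eqref{eq:e}, $\Phi_K\ge f^*$, and $\Phi_0\le f(z^0)+L_{f,0}e_0\le f(z^0)+B$:
\[
A\le\Phi_0-f^*+\frac{4B}{\kappa}+10B\kappa^3\alpha A+\frac{B}{2\kappa^3}\le\Delta+\frac A2.
\]
Thus $A\le2\Delta$, which is the first bound in \eqref{eq:main}. The second follows from \eqref{eq:u}, because $\mathcal R_u\le L^2\|r^k\|^2$ and $L\le\kappa$. The third follows from \eqref{eq:e}, because $\mathcal R_y\le\mu e_k^2/2$ by \eqref{eq:sc}.

For (a) and (b), the inequality $1-t\le\exp(-t)$ shows that the stated $T_1,T_2$ satisfy \eqref{eq:parameters}. Dividing \eqref{eq:main} by $K$ gives the averages. Adding them shows that at some iterate all three residuals are $O(1/(\alpha K))$. Each iteration uses $O(1)$ gradients and JVPs and $T_1+T_2$ Hessian-vector products, which gives the costs.
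\end{proof}

\subsection{Convergence Analysis of Newton-Based BAMM}

\begin{proof}[Proof of Theorem~\ref{thm:bamm}]
The letter $C$ denotes constants that depend only on $U$ and the constants in Assumptions~\ref{asp:convex} and~\ref{asp:smooth2}. Let $c\in(0,1/4]$ be small in terms of these. Since $\delta_k:=\sigma_k-\sigma_{k+1}\le p\sigma_k/(k+k_0)$, the conditions on $k_0$ and $\bar\alpha$ ensure
\begin{equation}\label{eq:small}
\sigma_k\le\tfrac12,\qquad\alpha_k+\delta_k\le c\sigma_k^2.
\end{equation}
In particular, $\sigma_{k+1}\ge\frac34\sigma_k$. Put $z_k^*:=(x^k,y_{\sigma_k}^*(x^k))$, $D:=\nabla_2(f-g)$, and
\[
e_k:=\|z^k-z_k^*\|,\qquad s_k:=\|z_{k+1}^*-z_k^*\|,\qquad r^k:=\nabla_2f(z^k)-H_ku^k.
\]

\emph{Tracking.} By \eqref{eq:gd}, there is a matrix $0\preceq Q_k\preceq I/4$ with
\begin{equation}\label{eq:multiplier}
H_k(u^{k+1}-u^k)=(I-Q_k)r^k,\qquad\nabla_2f(z^k)-H_ku^{k+1}=Q_kr^k.
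\end{equation}
The first identity gives $\|r^k\|\le C$, hence $\|\nabla_2f(z^k)\|\le C$. Also $\|d^k\|\le C$.

We show by induction that $e_k\le\rho_k:=\mu_f\sigma_k/(2L_{\psi,2})$, which holds for $k=0$. If it holds at $k$, then $D(z_k^*)=\nabla_2f(z_k^*)/(1-\sigma_k)$ has norm at most $C$. Since $\nabla_2\psi_{k+1}(z_k^*)=-\delta_kD(z_k^*)$, applying \eqref{eq:sc} to $\psi_{k+1}(x^{k+1},\cdot)$ at $y_{\sigma_k}^*(x^k)$ gives
\begin{equation}\label{eq:drift}
s_k\le C\,\frac{\alpha_k\|d^k\|+\delta_k}{\sigma_k}\le Cc\sigma_k\le\frac{\rho_k}4.
\end{equation}
Lemma~\ref{lem:newton} then yields $e_{k+1}\le e_k/2+s_k\le\frac34\rho_k\le\rho_{k+1}$, completing the induction.

It follows that $\|z^{k+1}-z^k\|\le e_{k+1}+s_k+e_k\le2(e_k+s_k)$. Comparing $r^{k+1}$ with the second identity in \eqref{eq:multiplier} therefore gives
\[
\|r^{k+1}\|\le\tfrac14\|r^k\|+C(e_k+s_k+\delta_k).
\]
By \eqref{eq:drift}, Cauchy--Schwarz, and \eqref{eq:small}, we have $s_k^2\le Cc(\alpha_k\|d^k\|^2+\delta_k)$. Let $A:=\sum\alpha_k\|d^k\|^2$. Using $\sum\delta_k\le1$ and applying \eqref{eq:sum} first to $e_k$ and then to $\|r^k\|$, we obtain
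\begin{equation}\label{eq:errors}
\sum\bigl(s_k^2+e_k^2+\|r^k\|^2\bigr)\le C+CcA.
\end{equation}

\emph{Descent.} The function $\ell:=f-\langle u^k,\nabla_2\psi_k\rangle$ has a $C$-Lipschitz gradient, and $\nabla\ell(z^k)=(d^k,r^k)$. Moreover,
\[
\ell(z_k^*)=f(z_k^*),\qquad
\ell(z_{k+1}^*)=f(z_{k+1}^*)-\delta_k\langle u^k,D(z_{k+1}^*)\rangle\ge f(z_{k+1}^*)-C\delta_k.
\]
Lemma~\ref{lem:descent} yields
\[
f(z_{k+1}^*)-f(z_k^*)\le-\alpha_k\|d^k\|^2+C\bigl(s_k^2+e_k^2+\|r^k\|^2+\delta_k\bigr).
\]
Summing and using \eqref{eq:errors} gives $A\le f(z_0^*)-f_0+C+CcA$. For $Cc\le1/2$, both $A$ and the sum in \eqref{eq:errors} are therefore bounded independently of $K$.

Finally, $g=\psi_k-\sigma_k(f-g)$ and $\nabla_2g(z_k^*)=-\sigma_kD(z_k^*)$ imply
\[
\KKT(z^k,u^k)\le C\bigl(\|d^k\|^2+\|r^k\|^2+e_k^2+\sigma_k^2\bigr).
\]
The average of the right side over $\lfloor K/2\rfloor\le k<K$ is $O(1/(K\alpha_K)+\sigma_{\lfloor K/2\rfloor}^2)$, which proves \eqref{eq:bamm-rate}. If $2p+q\le1$, then $K=O(\epsilon^{-1/(2p)})$ iterations suffice, and $\sum T_k=O(K^{1+p})$ gives the Hessian-vector count.
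\end{proof}

\begin{remark}
In the three cases of Remark~\ref{rem:cases}, the threshold for $k_0$ may depend on $\|u^0\|$ and the further bound assumed there, instead of on $U$. That bound is on $z^k$, on $\nabla_2f(z_k^*)$, or on $u_k^*:=[\nabla_{22}^2\psi_k(z_k^*)]^{-1}\nabla_2f(z_k^*)$, respectively. While $e_k\le\rho_k$, it gives $u_k^*,D(z_k^*)=O(\sigma_k^{-j})$ and $\nabla_2f(z^k)-H_ku_k^*=O(\sigma_k^{1-j})$. The identity $u^{k+1}=Q_ku^k+(I-Q_k)H_k^{-1}\nabla_2f(z^k)$ then gives $\|u^{k+1}\|\le\|u^k\|/4+O(\sigma_k^{-j})$, so $d^k=O(\sigma_k^{-j})$. Hence $s_k/\sigma_k=O((\alpha_k+\delta_k)\sigma_k^{-2-j})$, which is uniformly small for large $k_0$. The induction for $e_k$ thus closes without $U$. One then applies the proof above from an index beyond which \eqref{eq:small} holds.
\end{remark}

\end{document}
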